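# A Short Proof that Parsimonious Hierarchical Naive Bayes Models Are Regular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Nielsen and Jensen proved that a hierarchical naive Bayes model with as few parameters as its observed distribution allows must be regular. We give a simpler proof, under the usual convention that every variable has finitely many states and at least two. The replacement variable in our proof is the known one. We justify the replacement by a single application of the law of total probability, with no cases on the position of the largest neighbor, no change of root, and no appeal to Markov properties. We also give a direct proof that fixed observed variables admit finitely many regular models, when names and parameter values are ignored.

**Keywords:** Hierarchical naive Bayes models, latent tree models, parsimony, regularity.

## 1 Introduction

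A latent variable can be given any number of states, and a model can be given any number of latent variables. Anyone who learns such a model from data therefore needs a reason to discard most candidates. For tree-shaped models, the reason is supplied by *regularity*, which bounds the cardinality of each latent variable in terms of the cardinalities of its neighbors.

Several treatments of this bound are available. Zhang [4] develops it for hierarchical latent class models, where all non-leaf nodes are latent, and also shows that the choice of root is immaterial. Kočka and Zhang [1] give the shortest earlier argument that we know. They treat a star by letting its center record all leaves but the largest, and then transfer the result to a tree. Wang, Zhang and Chen [3] use similar variables, with undirected potentials, to merge adjacent latent nodes. The surveys [2,7] state the result and refer elsewhere for its proof. For hierarchical naive Bayes (HNB) models, whose root is a prescribed class variable, Zhang, Nielsen and Jensen [6] give a proof in three cases, each with its own probability tables.

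Our subject is the main theorem of [6], that parsimony implies regularity, and its companion, that the regular models are finite in number. The third theorem of [6] concerns search operators and is not treated here.

Two ideas come from the earlier work [1,4,6]: replacing a latent variable by the tuple of all its neighbors but the largest, and deleting a latent variable that has two neighbors. Our contribution is a simpler reason why the replacement works. We take the tables that mention the latent variable out of the network and give its parent the uniform distribution. All the new tables are then conditional distributions of one small joint distribution, and one identity shows that they are correct.

Section 2 states the definitions, the two theorems and this identity. Section 3 compares the argument with earlier ones, and Section 4 concludes. The theorems are proved in the appendix. No proof relies on a cited result.

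## 2 HNB models

An *HNB model* $M$ is a Bayesian network on a finite rooted tree, with arcs directed away from the root. The root is the *class variable* $C$ and the leaves are the *feature variables* $Y_1,\ldots,Y_n$. These variables are *observed*, and all others are *latent*. The root carries a table $P(C)$, and every other node $V$ carries a table $P(V\mid \mathrm{pa}(V))$, where $\mathrm{pa}(V)$ is its parent. The joint distribution is the product of the tables. Zero entries are allowed.

We write $|V|$ for the number of states of $V$ and assume throughout that $2\le |V|<\infty$. A remark in the appendix shows that the lower bound is unnecessary for observed variables and cannot be dropped for latent ones.

### 2.1 Parsimonious HNB models

The number of parameters of $M$ is

$$d(M)=(|C|-1)+\sum_{V\ne C}|\mathrm{pa}(V)|\,(|V|-1). \tag{1}$$

For a fixed tree, this is strictly increasing in the cardinality of each latent variable. We call $M$ *parsimonious* if it minimizes $d$ among all HNB models that have the same class and feature variables and give them the same joint distribution.

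### 2.2 Regular HNB models

Let $Z$ be a latent variable with parent $Z_1$ and children $Z_2,\ldots,Z_k$, and put

$$r(Z)=\frac{\prod_{i=1}^k|Z_i|}{\max_{i=1}^k|Z_i|}.$$

Following [6], we call $M$ *regular* if every latent $Z$ satisfies

$$|Z|\le r(Z), \tag{2}$$

with strict inequality whenever $k=2$ and $Z_1$ or $Z_2$ is latent.

**Theorem 1** *Let $M$ be an HNB model in which every variable has at least two states. If $M$ is parsimonious, then $M$ is regular.*

**Theorem 2** *Fix the class and feature variables. Up to the names of latent variables and their states, only finitely many choices of tree and latent cardinalities give a regular HNB model.*

Both proofs are in the appendix. The first rests on the following fact about arbitrary discrete variables.

**Lemma 1** *Let $Q$ be a joint distribution of $Z_1,\ldots,Z_k$ with $Q(z_1)>0$ for every state $z_1$. Let $U$ be the tuple formed by any $k-1$ of these variables. Then*

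$$Q(z_2,\ldots,z_k\mid z_1)=\sum_u Q(u\mid z_1)\prod_{i=2}^k Q(z_i\mid u), \tag{3}$$

*where $Q(Z_i\mid u)$ may be any distribution if $Q(u)=0$.*

**Proof:** Given $U=u$, at most one of $Z_1,\ldots,Z_k$ is non-constant, so they are mutually independent. Hence $Q(z_2,\ldots,z_k\mid u,z_1)=\prod_{i=2}^kQ(z_i\mid u)$ whenever $Q(u\mid z_1)>0$. Multiply by $Q(u\mid z_1)$ and sum over these $u$. The other terms of (3) vanish. Q.E.D.

## 3 Comparison with earlier proofs

For $k>2$, the proof of Theorem 1 in [6] asks whether the largest neighbor of $Z$ is its parent or one of its children. The two cases take five formulas for new tables, one of them a quotient whose denominator can vanish. In each case, the reader is left to check that the observed distribution is preserved. Lemma 1 holds whichever variable is omitted from $U$, so it replaces both cases and both checks.

The argument in [1, Lemmas 3.2 and 4.1] is the closest to ours and is about as brief in print, but it depends on more. It first shows that a star rooted at a large enough latent variable represents every distribution of its leaves. It then passes to the tree using the fact that a node is independent of the remaining nodes given its neighbors. The arcs of the star all point away from the latent variable. To obtain a model rooted at $C$, one therefore also needs the theorem that the root can be moved. Moreover, those two lemmas do not cover the strict inequality.

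Our proof needs neither the Markov property nor the theorem on moving the root. The right side of (3) already has the orientation of the HNB model, and the identity holds for every state of the parent. Consequently the rest of the network, including any states of probability zero, never enters the argument.

For Theorem 2, [6] uses three lemmas. They exclude adjacent latent nodes of degree two, count edges, and encode tree structures as vectors of sets. We use one observation instead: a latent node is determined by its cardinality and the set of features below it. The lemmas of [6] give better numerical bounds on the structures, but those bounds are not part of the theorem.

## 4 Concluding remarks

Regularity comes down to the fact that a family of variables with at most one non-constant member is mutually independent. The proof of Theorem 1 reads and changes only the tables in which $Z$ occurs. The same replacement therefore applies in any discrete Bayesian network, tree-shaped or not, to a latent variable that has exactly one parent and is the only parent of each of its children.

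## Appendix: Proofs

**Proof of Theorem 1:** Let $M$ be parsimonious, and let $Z$ be a latent variable with parent $Z_1$ and children $Z_2,\ldots,Z_k$. Summing $Z$ out of the joint distribution replaces the $k$ tables that mention it by the single factor

$$K(z_2,\ldots,z_k\mid z_1)=\sum_z P(z\mid z_1)\prod_{i=2}^kP(z_i\mid z).$$

So any replacement of these tables that preserves $K$ preserves the distribution of the observed variables.

Put $Q(z_1,\ldots,z_k)=K(z_2,\ldots,z_k\mid z_1)/|Z_1|$. Under this distribution $Z_1$ is uniform, and the left side of (3) is $K$. Let $U$ be the tuple of all the $Z_i$ except one of largest cardinality, so that $|U|=r(Z)$. Replace $Z$ by a latent node with the states of $U$, using the tables $Q(U\mid Z_1)$ and $Q(Z_i\mid U)$ for $i\ge2$. By Lemma 1, this preserves $K$. Since (1) is strictly increasing in $|Z|$, parsimony forces $|Z|\le r(Z)$.

Suppose that $k=2$ and equality holds. Then $|Z|$ equals $|Z_1|$ or $|Z_2|$, so the table $K(Z_2\mid Z_1)$ has the same shape as $P(Z_2\mid Z)$ or $P(Z\mid Z_1)$, respectively. Delete $Z$ and put $K$ on a new arc $Z_1\to Z_2$. This saves the $|Z|(|Z|-1)>0$ parameters of the other table, contradicting parsimony. Hence (2) is strict when $k=2$. Q.E.D.

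**Proof of Theorem 2:** Consider a regular model. Let $F(V)$ be the set of feature variables in the subtree rooted at $V$, and let $N=\prod_{j=1}^n|Y_j|$. Since $\max_i|Z_i|\ge|Z_1|$, inequality (2) bounds $|Z|$ by the product of the cardinalities of the children of $Z$. Induction from the leaves upward gives

$$|Z|\le\prod_{Y\in F(Z)}|Y|\le N$$

for every latent $Z$.

Label each latent node $Z$ with the pair $(F(Z),|Z|)$. We claim that the labels are distinct. Suppose two different latent nodes have $F(Z)=F(Z')$. They lie above a common leaf, so one of them, say $Z$, is an ancestor of the other. On the path from $Z$ down to $Z'$, every node before $Z'$ has only one child, since a second child would contribute a feature outside $F(Z')$. That one child is latent. By the strict form of (2), cardinalities increase strictly along the path, and so $|Z|<|Z'|$.

There are therefore at most $2^nN$ latent nodes, each with at most $N$ states. This leaves finitely many choices of tree and cardinalities. Q.E.D.

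**Remark (variables with one state).** Theorem 1 is false if latent variables may have one state. The chain $C\to Z\to Z'\to Y$ with $|Z|=|Z'|=1$ is irregular, yet it has $(|C|-1)+(|Y|-1)$ parameters, the least that (1) permits. The search in [6, Section 3.1] likewise gives every latent variable at least two states.

Observed variables with one state are harmless. The proof of Theorem 2 is unchanged, and that of Theorem 1 is affected only when $r(Z)=1<|Z|$. The replacement then lowers (1) but creates a latent node with one state. Remove this node and attach each child $Z_i$ to $Z_1$, with every row of its table equal to $Q(Z_i)$. By (3), this preserves $K$. It adds no parameters, because either $Z_1$ has one state or all the children do. So $M$ was not parsimonious.
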